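\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\N}{\mathbb N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\M}{\mathrm M}
\newcommand{\Bin}{\mathrm B}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\Se}{\mathrm{Se}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\hd}{\hat\delta}
\newcommand{\eps}{\varepsilon}

\title{Admissible confidence bounds for a sensitivity gain without gold standard: a converse for bounds below the point estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the second of two diagnostic tests is at least as specific as the first. Mattner and Mattner reduced lower confidence bounds for prevalence times sensitivity gain to bounds for a difference of multinomial probabilities. They showed that admissibility, in terms of false coverage probabilities, passes from the multinomial problem to the latent class problem.

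We prove the converse for all bounds that do not exceed the point estimate. Such a bound is admissible in either problem iff none of its values can be raised, and it can always be raised to an admissible bound. This holds for every sample size, every level $\beta\in(0,1)$, any number of tests and any linear contrast.

For two tests and arbitrary bounds, the converse has an asymptotically sharp threshold at $1-\beta\sim16(2\pi n)^{-3/2}$. It holds below this value, and fails above it as long as $\beta$ stays away from and above $1/2$. Also, for $n\ge2$ and $\beta\ge1/2$, no bound that pools the two concordant cells is admissible. All bounds considered are nonrandomized.
\end{abstract}

\section{Main results and an application}

\subsection{Introduction and outline}

Two diagnostic tests are applied to $n$ items whose true states remain unknown, and the second test is assumed to be at least as specific as the first. Which lower confidence bounds for the prevalence times the gain in sensitivity cannot be improved?

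Mattner and Mattner \cite[Theorem 1.1]{MM} showed that the valid bounds are exactly those for a difference of two multinomial probabilities. Their results on the quality of bounds go in one direction only. A bound that is better than another in the restricted latent class model is better in the multinomial model (their part B). A bound that is admissible in the multinomial model is admissible in the restricted model (their part C). Their theorem decides neither converse and exhibits no admissible bound.

Theorem~\ref{T1} in Subsection~\ref{S:main} gives the converse of part C for every bound not exceeding the point estimate. For such bounds it reduces admissibility to one equation per sample point, and it provides admissible improvements. It is not limited to two tests. For two tests, Theorem~\ref{T2} locates the level at which the restriction to such bounds becomes necessary, and shows that the converse of part B fails in large samples even under this restriction. Theorem~\ref{T3} applies in particular to the bound used for the data in \cite{MM}.

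Subsections \ref{S:not}--\ref{S:lcm} introduce the setting. Auxiliary results are stated in Section~\ref{S:aux} and proved in Section~\ref{S:auxproofs}. The theorems are proved in Section~\ref{S:proofs}.

Apart from \cite{MM}, the closest work known to us compares bounds sample point by sample point. Buehler \cite{Bue} found the largest bound compatible with a given ordering of the sample space, see also \cite{LK}. Kabaila and Lloyd \cite{KL} studied the breaking of ties in this ordering, and Wang \cite{W10,W12} constructed orderings inductively. For linear functions of multinomial probabilities, Learned-Miller and Bissias \cite[Theorem 3.9]{LB} characterized the bounds that cannot be raised pointwise. They call these admissible; we call them \emph{maximal}. Admissibility in the sense of \cite{MM} is a stronger property, because a competitor may be smaller at some sample points and still be better. We show that the two properties agree below the point estimate and differ in general. We know of no earlier result of either kind. Obradovi\'c \cite{Obr} treats a related problem with an imperfect reference test, assuming that its accuracy is known at least approximately.

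\subsection{Notation}\label{S:not}

Let $J$ be a finite set, and let $\prob(J)$ be the set of probability vectors on $J$. Fix a function $h:J\to[-1,1]$ that takes both values $-1$ and $1$. Throughout, $n\in\N=\{1,2,\dots\}$, $\beta\in(0,1)$ and $\alpha:=1-\beta$.

The sample space is $\cX:=\{k\in\N_0^J:\sum_jk_j=n\}$. On it, $\M_q$ is the multinomial law with cell probabilities $q\in\prob(J)$, and $\M_q(k):=\M_q(\{k\})$. Put
\[
 \delta(q):=\sum_{j\in J}h_jq_j,\qquad \hd(k):=\delta(k/n).
\]
Up to an increasing affine transformation, $\delta$ is an arbitrary nonconstant linear function on $\prob(J)$, and $\hd$ is its usual point estimate. We write $\Bin_{n,a}$ for the binomial law and $\wedge$ for the minimum. Inequalities between functions are meant pointwise.

\subsection{Two ways of comparing confidence bounds}

Consider a model $(P_\vartheta:\vartheta\in\Theta)$ on $\cX$ and a parameter $\kappa:\Theta\to[-1,1]$. A \emph{bound} is a function $L:\cX\to[-1,1]$ with $P_\vartheta(L>\kappa(\vartheta))\le\alpha$ for all $\vartheta$. Following \cite{MM}, a bound $L'$ is \emph{better} than a bound $L$ if
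\begin{equation}\label{better}
 P_\vartheta(L\ge t)\le P_\vartheta(L'\ge t)\qquad\text{for all }\vartheta\text{ and all }t<\kappa(\vartheta).
\end{equation}
The bound $L$ is \emph{admissible} if no bound $L'$ satisfies \eqref{better} with at least one strict inequality. Allowing competitors with values outside $[-1,1]$, as in \cite{MM}, makes no difference: truncating a competitor to $[-1,1]$ preserves its level and makes it better.

The bound $L$ is \emph{maximal} if every bound $L'\ge L$ equals $L$.

\subsection{Latent class models}\label{S:lcm}

Think of $J$ as the set of possible result patterns, so that $J=\{0,1\}^d$ for $d$ dichotomous tests. Let $\vartheta=(\pi_1,\chi^0,\chi^1)\in[0,1]\times\prob(J)^2$. Here $\pi_1$ is the prevalence, and $\chi^0$ and $\chi^1$ are the laws of the pattern among true negatives and true positives. The observed counts have the law $\M_{\mu(\vartheta)}$, where
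\[
 \mu(\vartheta):=(1-\pi_1)\chi^0+\pi_1\chi^1.
\]
Assumptions on specificities are expressed by an arbitrary nonempty set
\[
 \cS\subseteq\{s\in\prob(J):\delta(s)\le0\}.
\]

\begin{defin}
We consider three estimation problems.
\begin{itemize}
\item[\rm(M)] The multinomial problem has the model $(\M_q:q\in\prob(J))$ and the parameter $\delta(q)$.
\item[\rm(F)] The full latent class problem has the model $(\M_{\mu(\vartheta)})$ with $\vartheta$ unrestricted, and the parameter $\delta(\mu(\vartheta))$.
\item[\rm(R)] The restricted latent class problem has the model $(\M_{\mu(\vartheta)}:\chi^0\in\cS)$ and the parameter $\kappa(\vartheta):=\pi_1\delta(\chi^1)$.
\end{itemize}
\end{defin}

In the \emph{two-test case} we take $J=\{0,1\}^2$,
\[
 (h_{00},h_{01},h_{10},h_{11})=(0,1,-1,0),\qquad \cS=\{s:\delta(s)\le0\}.
\]
Then $\delta(q)=q_{01}-q_{10}$. In terms of sensitivities and specificities, $\delta(\chi^1)=\Se_2-\Se_1$ and $\delta(\chi^0)=\Sp_1-\Sp_2$. So (R) concerns $\pi_1(\Se_2-\Se_1)$ under the assumption $\Sp_1\le\Sp_2$, and (M), (F), (R) are the three problems of \cite[Theorem 1.1]{MM}. For another example, take $d=4$ and $h_j=\max\{j_2,j_3,j_4\}-j_1$. This compares one test with the rule that is positive when any of three others is.

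The three problems always have the same bounds (Lemma~\ref{L:red}), so we can speak of a bound without naming the problem.

\subsection{Main results. Application to the Clostridium difficile data}\label{S:main}

\begin{thm}\label{T1}
Let $J$, $h$ and $\cS$ be as above, $n\in\N$ and $\beta\in(0,1)$.

{\sc A.} For every bound $L_0$ there is a bound $L\ge L_0\wedge\hd$ that is admissible for each of {\rm(M)}, {\rm(F)} and {\rm(R)}.

{\sc B.} For a bound $L\le\hd$, the following are equivalent:
\begin{itemize}
\item[(i)] $L$ is admissible for {\rm(M)}.
\item[(ii)] $L$ is admissible for {\rm(F)}.
\item[(iii)] $L$ is admissible for {\rm(R)}.
\item[(iv)] $L$ is maximal.
\item[(v)] For every $k\in\cX$, with $\inf\emptyset:=1$,
\[
 L(k)=\inf\big\{\delta(q):\ \M_q(L>L(k))+\M_q(k)>\alpha\big\}.
\]
\end{itemize}
\end{thm}

The competitors in (i)--(iv) are all bounds, whether or not they lie below $\hd$. In the two-test case, (i)$\Leftrightarrow$(ii)$\Rightarrow$(iii) is \cite[Theorem 1.1 C]{MM}. The equivalence of (iv) and (v) is elementary and is a variant of the criterion in \cite{LB}. The new assertions are part A and its consequence (iv)$\Rightarrow$(i). The bound in part A is built in at most $|\cX|$ steps, and we do not claim that it stays below $\hd$.

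The next theorem shows when the reference to $\hd$ can be omitted.

\begin{thm}\label{T2}
Consider the two-test case, and put $\gamma_n:=16\,(2\pi n)^{-3/2}$.

{\sc A.} If $\alpha<(1+4/n)^{-2}\gamma_n$, then every bound is at most $\hd$. Hence (i)--(v) are equivalent for every bound.

{\sc B.} For every $\eps>0$ there is an $n_0$ with the following property. If $n\ge n_0$ and $(1+\eps)\gamma_n\le\alpha\le\frac12-\eps$, then some bound is admissible for {\rm(R)} but not for {\rm(M)}.

{\sc C.} For every $\beta\in(0,1)$ and all sufficiently large $n$, there are bounds $L,L'\le\hd$ such that $L'$ is better than $L$ for {\rm(M)} but not for {\rm(R)}.
\end{thm}

The bound in part B is maximal, so Theorem~\ref{T1}~A would be false with $L_0$ in place of $L_0\wedge\hd$. This bound takes the value $1$ at some sample points. We do not know whether (iii) implies (i) for all bounds $L<1$. By part C, the problems (M) and (R) can order the bounds below $\hd$ differently, although they agree on which of them are admissible.

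In the two-test case, call a bound \emph{pooled} if it depends on $k$ only through $(k_{01},k_{10})$.

\begin{thm}\label{T3}
Consider the two-test case.

{\sc A.} If $\beta>7/8$, then for every $n$ there is a bound $L\le\hd$ that is admissible for all three problems.

{\sc B.} If $n\ge2$ and $\beta\ge1/2$, then no pooled bound is maximal. Hence none is admissible for any of the three problems.

{\sc C.} Let $n$ and $\beta$ be arbitrary, and let $L_0$ be a pooled bound. Then $L$ in Theorem~\ref{T1}~A can be chosen such that $L(k)>L_0(k)$ whenever $k_{00}k_{11}>0$ and $L_0(k)<\hd(k)$.
\end{thm}

Part A shows that the equivalent conditions of Theorem~\ref{T1}~B can be met at the usual levels. The bound constructed for this purpose is not proposed for practical use.

The data in \cite{MM} compare a direct test and a culture test for toxigenic \emph{Clostridium difficile} on $n=256$ specimens:
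\[
 (k_{00},k_{01},k_{10},k_{11})=(210,20,4,22).
\]
They are analyzed there at the level $\beta=0.95$ with the pooled bound of Lloyd and Moldovan \cite{LM}. Its reported value is $0.0320$, while $\hd(k)=0.0625$. By Theorem~\ref{T3}~B this bound, though valid, is inadmissible in all three problems. By part C there is a bound that is admissible in all three, is at least as large wherever the Lloyd--Moldovan bound does not exceed $\hd$, and is strictly larger at these data. The choice of this bound does not depend on the data. We have not computed the size of the gain, which may be small.

\section{Auxiliary results on multinomial confidence bounds}\label{S:aux}

\subsection{Multinomial laws and the three problems}

For $A\subseteq\cX$ put $\Phi(A):=\max_q\M_q(A)$. In particular $\Phi(\{k\})=\M_{k/n}(k)$. The facts in the first lemma are standard. Part B uses the device of Birnbaum \cite{Bir} and Stein \cite{Ste} of sending a natural parameter to infinity.

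\begin{lem}\label{L:mult}
Let $X,Y\subseteq\cX$ and $t<1$.

{\sc A.} If $\M_q(Y)=\M_q(X)$ whenever $\delta(q)>t$, then $Y=X$.

{\sc B.} If $\M_q(Y)\le\M_q(X)$ whenever $\delta(q)>t$, and if $\hd\le t$ on $X$, then $\hd\le t$ on $Y$.

{\sc C.} If $x,y\in\cX$ are distinct, then $\M_{y/n}(x)<\M_{y/n}(y)$.

{\sc D.} Let $q\in\prob(J)$, $g:J\to[-1,1]$ and $r>0$. If $\sum_jg_j(k_j-nq_j)\ge r\sqrt n$ for all $k\in X$, then $\M_q(X)\le e^{-r^2/2}\Phi(X)$.
\end{lem}

The next lemma is essentially contained in \cite[Theorem 1.1 and Lemma 2.10]{MM}. We include a proof for our more general setting.

\begin{lem}\label{L:red}
{\sc A.} The problems {\rm(M)}, {\rm(F)} and {\rm(R)} have the same bounds. Being better for {\rm(F)} is equivalent to being better for {\rm(M)}, and being better for {\rm(R)} implies both. In each problem, $L$ is admissible iff every better bound equals $L$. The implications (i)$\Leftrightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) hold for every bound.

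{\sc B.} In the two-test case, for every $q$ there is a $\vartheta$ in the restricted model with $\mu(\vartheta)=q$ and $\kappa(\vartheta)=q_{01}$.
\end{lem}

\subsection{Buehler's set function}

For $A\subseteq\cX$ put
\[
 b(A):=\inf\{\delta(q):\M_q(A)>\alpha\},\qquad\inf\emptyset:=1.
\]
Enlarging $A$ cannot increase $b(A)$, and we have $b(\cX)=-1$ and $b(\emptyset)=1$. The following lemma records Buehler's construction and the breaking of ties, compare \cite{Bue,KL,LB}.

\begin{lem}\label{L:bue}
{\sc A.} A function $L:\cX\to[-1,1]$ is a bound iff $b(\{L\ge t\})\ge t$ for every value $t$ of $L$. In that case this inequality holds for all $t\le1$, and $b(\{L>t\})>t$ for all $t<1$.

{\sc B.} Let $L$ be a bound and $V\subseteq\{L<1\}$. Suppose that
\[
 b\big(\{L>t\}\cup(V\cap\{L=t\})\big)>t\qquad\text{for all }t\in L(V).
\]
Then $L+\eps1_V$ is a bound for all sufficiently small $\eps>0$.

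{\sc C.} Conditions (iv) and (v) are equivalent for every bound.
\end{lem}

If $b(A)<1$, call $q$ \emph{critical} for $A$ if $\delta(q)=b(A)$ and $\M_q(A)\ge\alpha$. Call such a set $A$ \emph{rigid} if it has a critical $q$ with all coordinates positive.

\begin{lem}\label{L:crit}
Let $A\subseteq\cX$.

{\sc A.} We have $b(A)<1$ iff $\Phi(A)>\alpha$, and then $A$ has a critical $q$.

{\sc B.} If $b(A)>-1$ and $\delta(q)\le b(A)$, then $\M_q(A)\le\alpha$.

{\sc C.} Let $B\subseteq A\cap\{\hd>-1\}$ with $b(B)=b(A)<1$, and let $q$ be critical for $B$. Then $b(A)>-1$, $\M_q(A)=\alpha$ and $\M_q(A\setminus B)=0$.

{\sc D.} If $\M_q(A)\ge\alpha$ and the conditional mean of $\hd$ given $A$ under $\M_q$ exceeds $\delta(q)$, then $b(A)\le\delta(q)$.

{\sc E.} Let $A$ be rigid. Then $b(A')<b(A)$ for every proper superset $A'$ of $A$. Every bound $L$ with $L\ge b(A)$ on $A$ satisfies $\{L\ge b(A)\}=A$.
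\end{lem}

\subsection{Building a bound from its smallest value upwards}

Unlike the inductive orderings of \cite{W10,W12}, which start from the most significant sample point, our construction assigns the smallest values first.

\begin{defin}
Let $A\subseteq\cX$ with $b(A)<1$. A \emph{cut} of $A$ is a set $X\subseteq A$ with $b(A\setminus X)>b(A)$. For cuts $X$ and $Y$ of $A$, write $Y\preceq X$ if
\[
 \M_q(Y)\le\M_q(X)\qquad\text{whenever }\delta(q)>b(A).
\]
A cut is \emph{lean} if it is $\preceq$-minimal among all cuts of $A$.
\end{defin}

Cuts are nonempty, and $\preceq$ is a partial order by Lemma~\ref{L:mult}~A. The next lemma is the main step towards Theorem~\ref{T1}.

\begin{lem}\label{L:key}
Let $b(A)<1$. Every cut of $A$ that contains $\{k\in A:\hd(k)\le b(A)\}$ contains a lean cut of $A$.
\end{lem}

A \emph{peeling} is a chain $\cX=A_0\supset A_1\supset\dots\supset A_m$ such that $X_i:=A_i\setminus A_{i+1}$ is a cut of $A_i$ for $i<m$, and $b(A_m)=1$. With $t_i:=b(A_i)$ we then have $-1=t_0<\dots<t_m=1$. Put $L:=t_i$ on $X_i$ and $L:=1$ on the possibly empty set $A_m$. Since $\{L\ge t_i\}=A_i$, Lemma~\ref{L:bue}~A shows that $L$ is a bound. We call it the bound of the peeling.

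\begin{lem}\label{L:step}
Let $L$ be the bound of a peeling.

{\sc A.} Let $L'$ be better than $L$ for {\rm(M)}, let $i<m$, and assume $\{L'\ge t_i\}=A_i$. Then $Y:=\{L'=t_i\}$ is a cut of $A_i$ with $Y\preceq X_i$. If $Y=X_i$, then $\{L'\ge t_{i+1}\}=A_{i+1}$.

{\sc B.} If all the cuts $X_i$ are lean, then $L$ is admissible for {\rm(M)}.
\end{lem}

\begin{lem}\label{L:peel}
For every bound $L_0\le\hd$ there is a peeling with lean cuts whose bound is at least $L_0$.
\end{lem}

\section{Proofs for Section~\ref{S:aux}}\label{S:auxproofs}

For $q\in\prob(J)$, $g:J\to[-1,1]$ and real $s$, define the tilted vector $q^s$ by
\[
 q^s_j:=q_je^{sg_j-\psi(s)},\qquad \psi(s):=\log\sum_jq_je^{sg_j}.
\]
Then
\begin{equation}\label{tilt}
 \M_{q^s}(k)=\M_q(k)\exp\Big(s\sum_jg_jk_j-n\psi(s)\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L:mult}]
A. Both probabilities are homogeneous polynomials of degree $n$ in $q$. They agree on a nonempty relatively open subset of $\prob(J)$, hence on a nonempty open cone. So their coefficients agree.

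B. Tilt the uniform vector with $g=h$ and let $s\to\infty$. Then $\delta(q^s)\to1$. If $\hd(y)>t$, then $\M_{q^s}(X)/\M_{q^s}(y)\to0$ by \eqref{tilt}, so $y\notin Y$.

C. If $x_j>0=y_j$ for some $j$, then $\M_{y/n}(x)=0$. Otherwise
\[
 \frac{\M_{y/n}(x)}{\M_{y/n}(y)}=\prod_{j:\,y_j>0}\frac{y_j!\,y_j^{x_j-y_j}}{x_j!}.
\]
Each factor is at most $1$. A factor with $x_j>y_j$ is less than $1$, and there is such a factor.

D. The second derivative of $\psi$ is a variance of $g$ and so is at most $1$. Hence $\psi(s)\le s\sum_jg_jq_j+s^2/2$. For $s=r/\sqrt n$, formula \eqref{tilt} gives $\Phi(X)\ge\M_{q^s}(X)\ge e^{r^2/2}\M_q(X)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:red}]
A. In the restricted model,
\[
 \delta(\mu(\vartheta))=(1-\pi_1)\delta(\chi^0)+\kappa(\vartheta)\le\kappa(\vartheta).
\]
Also, for any $q\in\prob(J)$ and $s\in\cS$, the parameter $\vartheta=(1,s,q)$ belongs to the restricted model and has $\mu(\vartheta)=q$ and $\kappa(\vartheta)=\delta(q)$. These two facts give the first two assertions.

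Suppose that equality holds throughout \eqref{better} in one of the problems. Then it does so in (M). Lemma~\ref{L:mult}~A gives $\{L\ge t\}=\{L'\ge t\}$ for all $t<1$, so $L=L'$. This proves the third assertion. The implications follow, since a bound $L'\ge L$ is better than $L$ for (R).

B. Take $\pi_1=q_{01}$, and let $\chi^1$ be the point mass at $01$. Let $\chi^0$ be $q$ conditioned on the other three cells, or the point mass at $00$ if $q_{01}=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:bue}]
A. If $L$ is a bound and $\delta(q)<t\le1$, then $\M_q(L\ge t)\le\M_q(L>\delta(q))\le\alpha$. Thus $b(\{L\ge t\})\ge t$. For $t<1$ we have $\{L>t\}=\{L\ge t'\}$ with some $t'\in(t,1]$, which gives the strict inequality.

Conversely, assume the stated condition and fix $q$. If $\{L>\delta(q)\}$ is nonempty, it equals $\{L\ge t\}$ for a value $t>\delta(q)$ of $L$. Then $\delta(q)<b(\{L\ge t\})$, so this set has $\M_q$-probability at most $\alpha$.

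B. For small $\eps$, the upper level set of $L+\eps1_V$ at a value $t$ of $L$ is $\{L\ge t\}$. At $t+\eps$ with $t\in L(V)$, it is the set in the hypothesis. Now apply part A.

C. The right side of (v) is $b(\{L>L(k)\}\cup\{k\})$, which is at least $L(k)$ by part A. If it exceeds $L(k)$, then part B with $V=\{k\}$ shows that $L$ is not maximal. Conversely, let $L'\ge L$ be a bound with $L'(k)>t:=L(k)$. Then $b(\{L>t\}\cup\{k\})\ge b(\{L'>t\})>t$, so (v) fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:crit}]
A. The set $\{q:\M_q(A)>\alpha\}$ is relatively open, and $\{\delta<1\}$ is dense in $\prob(J)$. This gives the equivalence. A minimizer of $\delta$ on the closure of the first set is critical.

B. Mix $q$ with a small multiple of a point mass at a cell where $h=-1$. The mixture $p$ has $\delta(p)<b(A)$, so $\M_p(A)\le\alpha$. Let $p\to q$.

C. If $\delta(q)=-1$, then $\hd=-1$ almost surely under $\M_q$, which contradicts $\M_q(B)\ge\alpha$. So $b(A)>-1$, and part B gives $\alpha\le\M_q(B)\le\M_q(A)\le\alpha$.

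D. Tilt $q$ with $g=h$. By \eqref{tilt}, the derivative of $\M_{q^s}(A)$ at $s=0$ is
\[
 n\sum_{k\in A}\big(\hd(k)-\delta(q)\big)\M_q(k)>0.
\]
So $b(A)\le\delta(q^s)$ for small $s>0$. Let $s\to0$.

E. Let $q$ be critical for $A$ and strictly positive. Then $\delta(q)=b(A)>-1$ and $\M_q(A')>\alpha$, so part B excludes $b(A')=b(A)$. The second claim follows from the first and Lemma~\ref{L:bue}~A.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:key}]
Put $t:=b(A)$ and $N:=\{k\in A:\hd(k)\le t\}$, and let $E\supseteq N$ be a cut. Choose $H\subseteq E\setminus N$ minimal under inclusion such that $Z:=N\cup H$ is a cut. We claim that
\begin{equation}\label{sandwich}
 H\subseteq Y\subseteq Z\qquad\text{for every cut }Y\preceq Z.
\end{equation}
This suffices. Indeed, a $\preceq$-minimal element among the finitely many cuts $Y\preceq Z$ is lean, and by \eqref{sandwich} it is contained in $E$.

Let $Y\preceq Z$ be a cut and let $x\in H$. Put $B:=(A\setminus Z)\cup\{x\}$. The minimality of $H$ gives $b(B)=t$. Since $B$ does not meet $N$, we have $\hd>t$ on $B$. Let $q$ be critical for $B$. By Lemma~\ref{L:crit}~C,
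\begin{equation}\label{null}
 \M_q(Z\setminus\{x\})=0.
\end{equation}
If $\M_q(B\cap Y)$ were zero, then Lemma~\ref{L:crit}~D would apply to $B\setminus Y$ and give
\[
 b(A\setminus Y)\le b(B\setminus Y)\le t.
\]
This is impossible since $Y$ is a cut. So there is a $y\in B\cap Y$ with $\M_q(y)>0$.

Put $p:=y/n$. The support of $p$ is contained in that of $q$, so \eqref{null} also holds with $p$ in place of $q$. Moreover $\delta(p)=\hd(y)>t$. Hence $Y\preceq Z$ gives
\[
 \M_p(y)\le\M_p(Y)\le\M_p(Z)=\M_p(x).
\]
By Lemma~\ref{L:mult}~C we get $x=y\in Y$. Thus $H\subseteq Y$.

Subtracting the probability of $H$ now gives $\M_q(Y\setminus H)\le\M_q(N)$ for every $q$ with $\delta(q)>t$. By Lemma~\ref{L:mult}~B we have $Y\setminus H\subseteq N$. This proves \eqref{sandwich}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:step}]
A. We have $A_i\setminus Y=\{L'>t_i\}$, so $Y$ is a cut by Lemma~\ref{L:bue}~A. If $\delta(q)>t_i$, then \eqref{better} with $t$ slightly above $t_i$ reads
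\[
 \M_q(A_i\setminus X_i)\le\M_q(A_i\setminus Y).
\]
So $Y\preceq X_i$.

Now let $Y=X_i$ and $t\in(t_i,t_{i+1})$. Then $\{L'\ge t\}\subseteq A_{i+1}=\{L\ge t\}$. Applying \eqref{better} at a strictly positive $q$ with $\delta(q)>t$ shows that this inclusion is an equality. Let $t\uparrow t_{i+1}$.

B. Let $L'$ be better than $L$ for (M). We have $\{L'\ge t_0\}=A_0$. By part A, leanness and induction, $\{L'\ge t_i\}=A_i$ for $i\le m$ and $\{L'=t_i\}=X_i$ for $i<m$. So $L'=L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:peel}]
Start with $A_0=\cX$. Given $A_i$ with $t_i=b(A_i)<1$, put $E:=A_i\cap\{L_0\le t_i\}$. This is a cut, because $b(A_i\setminus E)\ge b(\{L_0>t_i\})>t_i$. It contains $A_i\cap\{\hd\le t_i\}$, because $L_0\le\hd$. By Lemma~\ref{L:key} we can choose a lean cut $X_i\subseteq E$ and put $A_{i+1}:=A_i\setminus X_i$.

The process ends after at most $|\cX|$ steps. The resulting bound equals $t_i\ge L_0$ on $X_i$, and it equals $1$ on the remaining set.
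\end{proof}

\section{Proofs of the theorems}\label{S:proofs}

\begin{proof}[Proof of Theorem~\ref{T1}]
A. The function $L_0\wedge\hd$ is a bound. Apply Lemma~\ref{L:peel} to it. The resulting bound is admissible for all three problems by Lemmas~\ref{L:step}~B and~\ref{L:red}~A.

B. By Lemmas~\ref{L:red}~A and~\ref{L:bue}~C, only (iv)$\Rightarrow$(i) remains. If $L\le\hd$, then part A gives a bound $L'\ge L$ that is admissible for (M). If $L$ is maximal, then $L'=L$.
\end{proof}

From now on we are in the two-test case. The coverage condition at $q=k/n$ shows that, for every bound $L$,
\begin{equation}\label{heavy}
 \M_{k/n}(k)>\alpha\quad\Longrightarrow\quad L(k)\le\hd(k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T2}]
A. Robbins \cite{Rob} shows that $m!/(\sqrt{2\pi m}\,(m/e)^m)$ lies between $1$ and $e^{1/(12m)}$ for $m\ge1$. Hence $m!\le\sqrt{2\pi(m+1)}\,(m/e)^m$ for all $m\ge0$. By the inequality between arithmetic and geometric means,
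\[
 \M_{k/n}(k)\ge\frac{\sqrt{2\pi n}}{(2\pi)^2\prod_j\sqrt{k_j+1}}
 \ge\frac{16\sqrt n}{(2\pi)^{3/2}(n+4)^2}=(1+4/n)^{-2}\gamma_n
\]
for every $k$. Now use \eqref{heavy}.

\medskip
B. Put $\rho:=\eps/(2+2\eps)$ and define $r>0$ by $e^{-r^2/2}=\rho$. Below, $n$ is large. All constants and error terms depend on $\eps$ only, and so are uniform in $\alpha$.

Let $u:=(\frac14,\frac14,\frac14,\frac14)$, and call a vector $v$ \emph{central} if $\|v-nu\|_\infty\le2n^{3/5}$. Uniformly for central $k$ and $nq$, Stirling's formula gives $\M_{k/n}(k)=(1+o(1))\gamma_n$, and Taylor expansion gives
\[
 \sum_jk_j\log\frac{k_j}{nq_j}=\frac2n\|k-nq\|_2^2+O(n^{-1/5}).
\]
Therefore
\begin{equation}\label{llt}
 \M_q(k)=(1+o(1))\,\gamma_n\exp\big(-2\|k-nq\|_2^2/n\big).
\end{equation}
Since $(1-\rho)\alpha\ge(1+\eps/2)\gamma_n$, we also have
\begin{equation}\label{single}
 \Phi(\{k\})\le(1-\rho)\alpha\qquad\text{for central }k.
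\end{equation}

\emph{Step 1.} We construct a set $T$ of central points and distinct $x,y\in T$ such that
\begin{gather}
 0\le b(T)<\tfrac15,\qquad b(T\setminus\{x\})=b(T\setminus\{y\})=1,\label{T-a}\\
 \M_p(y)\le\M_p(x)\qquad\text{whenever }\delta(p)\ge0.\label{T-b}
\end{gather}

Put $w:=nu+(r+2)\sqrt n\,h$ and $G:=\{k\in\cX:\|k-w\|_\infty\le2\sqrt n\}$. Chebyshev's inequality gives $\M_{w/n}(G)\ge\frac34>\alpha$. List $G$ in an order in which $k_{01}$ does not decrease. Let $S_0$ be the longest initial segment with $\Phi(S_0)\le\alpha$, and let $z$ be the next point. By \eqref{single}, $S_0$ is nonempty.

With $I:=\lfloor n^{3/5}\rfloor$, put
\[
 C_i:=S_0\cup\{z+ih\}\quad(0\le i\le I),\qquad C_{I+1}:=S_0.
\]
The points $z+ih$ are central and do not lie in $S_0$. As $\Phi(C_0)>\alpha\ge\Phi(C_{I+1})$, there is an $i\le I$ with $\Phi(C_i)>\alpha\ge\Phi(C_{i+1})$. Put $S:=C_{i+1}$. Every $k\in S$ has $k_{01}-k_{10}\ge2r\sqrt n$.

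Choose $x\in S_0$, and obtain $y$ from $x$ by interchanging the entries at $01$ and $10$. Then $y\notin S$, and \eqref{T-b} holds. Put $T:=S\cup\{y\}$.

Choose $q$ with $\M_q(C_i)>\alpha$. By \eqref{single}, $\M_q(S_0)>\rho\alpha\ge\rho\,\Phi(S_0)$. Lemma~\ref{L:mult}~D, with $g$ equal to plus or minus the indicator of a cell, now forces $\|nq-w\|_\infty\le(r+2)\sqrt n$. So $nq$ and $y$ are both within $O(\sqrt n)$ of $nu$. From \eqref{llt} we get, for a constant $c_0>0$,
\[
 \M_q(y)\ge c_0\gamma_n,\qquad \M_q(C_i)-\M_q(C_{i+1})=o(\gamma_n).
\]
For $i<I$, the second relation holds because $v\mapsto\exp(-2\|v\|_2^2)$ is bounded and Lipschitz. For $i=I$, it holds because $\|z+Ih-nq\|_2/\sqrt n\to\infty$. It follows that $\M_q(T)>\alpha$, and so $b(T)\le\delta(q)<\frac15$.

If $\delta(p)\le0$, then Lemma~\ref{L:mult}~D with $g=h$ gives $\M_p(S)\le\rho\alpha$. With \eqref{single} this yields $\M_p(T)\le\alpha$. In particular $b(T)\ge0$. If $\delta(p)\ge0$, then \eqref{T-b} gives $\M_p(T\setminus\{x\})\le\M_p(S)\le\alpha$. Thus $\Phi(T\setminus\{x\})\le\alpha$. Since also $\Phi(T\setminus\{y\})=\Phi(S)\le\alpha$, we have proved \eqref{T-a}.

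\emph{Step 2.} We construct two peelings that pass through $T$. Put
\[
 W:=\{k\in\cX:\ \min_jk_j\ge n/5,\ \hd(k)\ge-1/20\}.
\]
Then $T\subseteq W$. The vector $u-h/40$ has all coordinates above $1/5$, and $\delta(u-h/40)=-1/20$. By the law of large numbers and the central limit theorem, $\M_{u-h/40}(W)\to\frac12$. Since $\alpha\le\frac12-\eps$, we get $b(W)\le-1/20$.

All points of $W$ have positive coordinates, so every $A\subseteq W$ with $b(A)<1$ is rigid. Moreover, every singleton $\{k\}\subseteq A$ is a cut of such an $A$. Indeed, either $b(A\setminus\{k\})=1$, or $A\setminus\{k\}$ is rigid and Lemma~\ref{L:crit}~E applies.

The function equal to $b(W)$ on $W$ and to $-1$ elsewhere is a bound, and it is at most $\hd$. By Lemmas~\ref{L:peel} and~\ref{L:crit}~E, some peeling with lean cuts has $W$ among its sets. Follow this peeling until it reaches $W$. Then remove the points of $W\setminus T$ one at a time. Finally remove either $x$ or $y$. By \eqref{T-a}, both choices give peelings. Call their bounds $L$ and $L'$, respectively.

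The sets $\{L\ge t\}$ and $\{L'\ge t\}$ differ only for $t\in(b(T),1]$. There they are $T\setminus\{x\}$ and $T\setminus\{y\}$. By \eqref{T-b} and $b(T)\ge0$, the bound $L'\ne L$ is better than $L$ for (M). So $L$ is inadmissible for (M).

\emph{Step 3.} We show that $L$ is admissible for (R). Let $L''$ be better than $L$ for (R), and hence for (M). Let $A_i$, $X_i$ and $t_i$ refer to the peeling of $L$. By Lemma~\ref{L:step}~A and induction, it suffices to show that $\{L''\ge t_i\}=A_i$ implies $Y=X_i$ for the cut $Y:=\{L''=t_i\}$. This is clear if $X_i$ is lean.

In the remaining steps we have $A_i\subseteq W$, $X_i=\{k\}$ for some $k$, and $t_i\le b(T)<\frac15$. Let $v\in Y$ and $p:=v/n$. Then $p_{01}\ge\frac15>t_i$. Apply \eqref{better} for (R) at the parameter given by Lemma~\ref{L:red}~B for $p$, with $t$ slightly above $t_i$. This gives
\[
 \M_p(v)\le\M_p(Y)\le\M_p(k),
\]
so $v=k$ by Lemma~\ref{L:mult}~C. Since $Y$ is nonempty, $Y=X_i$. Hence $L''=L$.

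\medskip
C. Put $m:=\lfloor(n-1)/2\rfloor$ and $x_i:=(0,\,n-m+i,\,m-i,\,0)$ for $i=0,1,2$. Then $\hd(x_i)\ge1/n$. Also $\Phi(\{x_0,x_1,x_2\})=O(n^{-1/2})$, which is at most $\alpha$ for large $n$.

At $(x_0,x_1,x_2)$, let $L$ take the values $(1/n,0,0)$ and let $L'$ take the values $(0,1/n,1/n)$. Let both equal $-1$ elsewhere. Then $L$ and $L'$ are bounds not exceeding $\hd$. Their upper level sets differ only for $t\in(0,1/n]$, where they are $\{x_0\}$ and $\{x_1,x_2\}$.

Uniformly over all $q$ with $\M_q(x_0)>0$,
\[
 \M_q(x_i)/\M_q(x_0)=(1+o(1))\,(q_{01}/q_{10})^i\qquad(i=1,2).
\]
For large $n$, the sum of these two ratios exceeds $1$ whenever $\delta(q)>0$. So $L'$ is better than $L$ for (M). At $q=(0,\frac13,\frac23,0)$ the sum tends to $\frac34$. By Lemma~\ref{L:red}~B, condition \eqref{better} for (R) therefore fails at $t=1/n<q_{01}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
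A. For $n=1$, use \eqref{heavy} and Theorem~\ref{T1}~A. So let $n\ge2$. For $1\le i\le n-1$ put
\[
 Q_i:=\{k\in\cX:k_{01}\ge i\}\setminus\{(0,i,n-i,0)\}.
\]
These sets decrease strictly with $i$, and $\Phi(Q_i)=1$. We first show that they are rigid. With $a:=q_{01}$ and $c:=q_{10}$,
\begin{align*}
 \M_q(Q_i)&=f(a,c):=\Bin_{n,a}(\{i,\dots,n\})-\binom ni a^ic^{n-i},\\
 (\partial_a+\partial_c)f&=\binom ni\Big(i\,a^{i-1}\big((1-a)^{n-i}-c^{n-i}\big)-(n-i)\,a^ic^{n-i-1}\Big).
\end{align*}
Let $q$ be critical for $Q_i$. Then $a>0$, so $-1<a-c<1$. By Lemma~\ref{L:crit}~B, $(a,c)$ maximizes $f$ among all feasible pairs with the same difference, and $f(a,c)=\alpha$.

If $a+c=1$, then $c>0$ and the displayed derivative is negative. Decreasing both $a$ and $c$ would then increase $f$. So $a+c<1$.

If $c=0$, then the derivative is positive. This is clear for $i\le n-2$. For $i=n-1$ the derivative equals $na^{n-2}(n-1-na)$, and $a<1-1/n$ because $a^{n-1}\le f(a,0)=\alpha<1/e$. Increasing both $a$ and $c$ would then increase $f$. So $c>0$.

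Dividing $1-a-c$ equally between the cells $00$ and $11$ now gives a strictly positive critical vector. Thus $Q_i$ is rigid.

Put $Q_n:=\emptyset$. Define $L_0:=b(Q_i)$ on $Q_i\setminus Q_{i+1}$, and $L_0:=-1$ outside $Q_1$. This is a bound by Lemmas~\ref{L:crit}~E and~\ref{L:bue}~A. We show that every bound $L\ge L_0$, including $L_0$ itself, satisfies $L\le\hd$. Theorem~\ref{T1}~A then finishes the proof. Note that $L<b(Q_i)$ outside $Q_i$, by Lemma~\ref{L:crit}~E.

We use a result of Hoeffding \cite[Theorem 4]{Hoe}: if $U$ is a sum of $n$ independent Bernoulli variables with $\mathbb EU=na$, then $\Bin_{n,a}(\{0,\dots,l\})\le\mathbb P(U\le l)$ for integers $l$ with $na\le l\le n$. Taking $l+1$ success probabilities equal to $na/(l+1)$ and the others zero gives
\begin{equation}\label{hoe}
 \Bin_{n,a}(\{l+1,\dots,n\})\ge\Big(\frac{na}{l+1}\Big)^{l+1}\qquad\text{for }na\le l\le n-1.
\end{equation}
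For $l\ge1$, the left side equals $\M_q(Q_l)$ at $q=(0,a,1-a,0)$. Three cases cover $\cX$.

Case 1: $|\hd(k)|\ge1-1/n$, which includes all $k\in Q_{n-1}$. Then $\M_{k/n}(k)\ge(1-1/n)^{n-1}>\alpha$, and \eqref{heavy} applies.

Case 2: $k\notin Q_1$ and $\hd(k)\ge-1+2/n$. For $l=1$ and $a=1/n$, the right side of \eqref{hoe} is $\frac14>\alpha$. So $L(k)<b(Q_1)\le-1+2/n\le\hd(k)$.

Case 3: $k\in Q_{i-1}\setminus Q_i$ with $2\le i\le n-1$. Then $k_{01}\ge i-1$ and $k_{10}\le n-i$. For $l=i$ and $a=(i-\frac12)/n$, the right side of \eqref{hoe} is
\[
 \Big(1-\frac{3}{2(i+1)}\Big)^{i+1}\ge\frac18>\alpha.
\]
So $L(k)<b(Q_i)\le(2i-1-n)/n\le\hd(k)$.

\medskip
B. For $x\in\cX$ with $x_{00}x_{11}>0$, let $x'$ and $x''$ arise from $x$ by moving all concordant counts to the cell $00$ and to the cell $11$, respectively. A pooled function takes the same value at $x$, $x'$ and $x''$. Moreover,
\begin{equation}\label{comp}
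 \M_q(x')=0\quad\Longrightarrow\quad\M_q(x)=0.
\end{equation}

Suppose that $L$ is pooled and maximal. Write $\sigma(k):=k_{00}+k_{11}$, and put
\[
 t:=\min\{L(k):\sigma(k)\ge2\},\qquad A:=\{L\ge t\}\supseteq\{\sigma\ge2\}.
\]
At $q=(2/n,0,1-2/n,0)$ we have
\[
 \M_q(\sigma\le1)\le3(1-2/n)^{n-1}\le3e^{-2}<\tfrac12.
\]
So $\M_q(A)>\alpha$, and this remains true after moving a little mass from $00$ to $10$. Hence $t\le b(A)<-1+2/n\le0$.

Choose $x$ with $x_{00}x_{11}>0$ and $L(x)=t$, and put $B:=\{L>t\}\cup\{x\}$. Condition (v) gives $b(B)=t$, and so $b(A)=t$. The only point with $\hd=-1$ is $(0,0,n,0)$. It has $L=-1$ by \eqref{heavy}, so it is not in $B$.

Let $q$ be critical for $B$. Lemma~\ref{L:crit}~C gives $t>-1$, $\M_q(A)=\alpha$ and $\M_q(A\setminus B)=0$. In particular $\M_q(x')=\M_q(x'')=0$, and so $\M_q(x)=0$ by \eqref{comp}. Thus $\{L>t\}$ and $A$ differ by an $\M_q$-null set. Also $q_{10}>0$, since $t<0$.

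If $q_{00}+q_{11}=0$, then almost surely on $\{L>t\}$ we have $k_{01}\ge1$, and so $\hd\ge-1+2/n>t$.

If $q_{00}+q_{11}>0$, then $\M_q(x')=\M_q(x'')=0$ forces $q_{01}=0$. So $\hd=-1+\sigma/n$ almost surely. Since $L$ is pooled and $(0,0,n,0)\notin A$, the set $A$ almost surely equals $\{\sigma\ge1\}$ or $\{\sigma\ge2\}$. This is an upper tail of $\hd$ with probability $\alpha\in(0,1)$.

In both cases, the conditional mean of $\hd$ given $\{L>t\}$ exceeds $\delta(q)=t$. Lemma~\ref{L:crit}~D yields $b(\{L>t\})\le t$, which contradicts Lemma~\ref{L:bue}~A.

\medskip
C. The bound $L_1:=L_0\wedge\hd$ is pooled. Put
\[
 V:=\{k:k_{00}k_{11}>0,\ L_0(k)<\hd(k)\}.
\]
We check the hypothesis of Lemma~\ref{L:bue}~B for $L_1$ and $V$. For $t\in L_1(V)$, let
\[
 A:=\{L_1\ge t\},\qquad B:=\{L_1>t\}\cup(V\cap\{L_1=t\}).
\]
Then $t<1$, $\hd>t$ on $B$, and $t\le b(A)\le b(B)$.

Suppose that $b(B)=t$, and let $q$ be critical for $B$. By Lemma~\ref{L:crit}~C, $\M_q(A\setminus B)=0$. For $x\in V\cap\{L_1=t\}$ we have $x'\in A\setminus B$, so $\M_q(x)=0$ by \eqref{comp}. Hence $\M_q(L_1>t)\ge\alpha$. Lemma~\ref{L:crit}~D gives $b(\{L_1>t\})\le t$, which again contradicts Lemma~\ref{L:bue}~A.

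So $b(B)>t$. For small $\eps>0$, the function $L_1+\eps1_V$ is therefore a bound. It does not exceed $\hd$, and it exceeds $L_0$ on $V$. Apply Theorem~\ref{T1}~A to it.
\end{proof}

\end{document}
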